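# Arbitrarily small clipped inertia gives almost full acceleration, with an application to nonsmooth manifold optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inertial Riemannian gradient ADMM of Wang, Shao, Xi and Liu clips its inertial term, so that the search direction differs from the gradient by at most a small fraction $\delta$ of the gradient norm. We ask how much acceleration such a clip permits. Our results are as follows: (i) with bounded step sizes, it permits none; (ii) with adaptive step sizes, every fixed $\delta>0$ permits Nesterov's optimal complexity for smooth convex functions, up to a factor $2^{O(\log^*(1/\epsilon))}$, where $\log^*$ is the iterated logarithm; and (iii) the construction extends to compact manifolds, where it finds $\epsilon$-stationary solutions of nonsmooth composite problems in $O(\epsilon^{-5/2})$ clipped steps, up to the same factor.

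*Key words:* Inertial strategy; Clipping; Acceleration; Riemannian manifold; $\epsilon$-stationary solution.

## 1 Introduction

Sparse principal component analysis (SPCA) and many related models have the form

$$\min\ \mathcal A(x)+\mathcal B(y)\quad\text{s.t. }\ \mathcal C(x)+y=0,\ x\in\mathbb M, \tag{1}$$

where $\mathbb M$ is a compact embedded submanifold, $\mathcal A$ and $\mathcal C$ are smooth, and $\mathcal B$ is convex. For this problem, Wang et al. [1] proposed an inertial Riemannian gradient ADMM (iRG-ADMM). Given the Riemannian gradient $g_k$ of the augmented Lagrangian and a vector transport $\mathbb T$, it moves $x$ along $-\mathbf d_k$, where

$$\mathbf d_k=g_k+\varphi_k(g_k-\mathbb T\mathbf d_{k-1}),\qquad \varphi_k=\min\Big\{\frac{\delta\|g_k\|}{\|g_k-\mathbb T\mathbf d_{k-1}\|},1\Big\}. \tag{2}$$

In [1], $\delta$ equals the constant step size. The inertia is meant to speed up convergence, but the analysis uses only the clip

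$$\|\mathbf d_k-g_k\|\le\delta\|g_k\|. \tag{3}$$

We treat $\delta$ as a separate parameter and ask: *if the inertial term and the step size may be chosen freely, subject to (3), how fast can the method be?* Classical momentum does not answer this question, because its steps can be almost orthogonal to the gradient or can point uphill.

For $\delta=0$, the question concerns gradient descent. On smooth convex functions, the silver step sizes of Altschuler and Parrilo [2] give the error $O(N^{-q})$ after $N$ steps, where

$$q=\log_2(1+\sqrt2)\approx1.2716.$$

This exponent is optimal for predetermined step sizes [3,4]. Adaptive step sizes were recently shown to give $O(N^{-1.275})$ [5], which is the best deterministic rate we know. With unrestricted directions, the optimal rate is $N^{-2}$ [6,7]. For $\delta>0$, condition (3) has been studied as a model of gradient error, with the perturbation chosen by an adversary [8]. We know of no complexity analysis in which the algorithm chooses the perturbation in order to accelerate.

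Our contributions are as follows.

- For an $L$-smooth convex function and initial distance at most $R$, we reach accuracy $\epsilon$ in
$$O\big(\delta^{q-2}\,n\cdot29^{\log^*n}\big),\qquad n=\sqrt{LR^2/\epsilon},$$
steps satisfying (3) (Theorem 7). The function and its gradient are evaluated only at the iterates. Hence the optimal convergence exponent is exactly $2$ for every fixed $\delta>0$.
- The clip may shrink with the horizon. With $\delta=N^{-\gamma}$, we beat the silver rate for every $\gamma<1/2$, and the rate of [5] for every $\gamma\le0.49$.
- Long steps are necessary. With step sizes of the order allowed in [1], no inertial term satisfying (3) improves on the rate $1/N$ (Proposition 9).
- On compact manifolds, clipped steps achieve an almost square-root dependence on the condition number of a weakly convex function (Theorem 11). This gives the exponent $5/2$ for problem (1) (Corollary 12).

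Section 2 collects preliminaries. Section 3 presents and analyzes the method in Euclidean space. Section 4 treats manifolds, and Section 5 concludes.

## 2 Notations and Preliminaries

### 2.1 Notations

We write $B(x,r)$ for a closed Euclidean ball and set $\sigma=1+\sqrt2=2^q$. Let $\log^*t=0$ for $t\le1$ and $\log^*t=1+\log^*(\log_2t)$ for $t>1$, and put

$$\Lambda(t)=29^{\log^*t}.$$

This function is nondecreasing, satisfies $\Lambda(2t)\le29\Lambda(t)$, and grows more slowly than every fixed iterate of the logarithm.

### 2.2 Clipped steps on Riemannian submanifolds

Let $\mathbb M$ be a smooth embedded submanifold with the induced metric and a smooth retraction $\mathbf{Re}:\mathcal T\mathbb M\to\mathbb M$. In a Euclidean space we take $\mathbf{Re}_x(\xi)=x+\xi$. Throughout, $0<\delta\le1$.

**Definition 1** A step from $x$ to $x^+$ is *$\delta$-clipped* for $f$ if $x^+=\mathbf{Re}_x(-\alpha\mathbf d)$ for some $\alpha\ge0$ and $\mathbf d\in\mathcal T_x\mathbb M$ with

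$$\|\mathbf d-\mathbf{grad}f(x)\|\le\delta\|\mathbf{grad}f(x)\|.$$

A *$\delta$-clipped method* is a deterministic method that takes only such steps and evaluates $f$ and $\mathbf{grad}f$ only at its iterates.

### 2.3 Cuts of a smooth convex function

For a convex function $f$ with $L$-Lipschitz gradient on a Euclidean space, define

$$p(x)=x-\frac{\nabla f(x)}{L},\qquad v(x)=f(x)-\frac{\|\nabla f(x)\|^2}{2L},\qquad \ell_x(u)=v(x)+\langle\nabla f(x),u-p(x)\rangle.$$

We call the affine function $\ell_x$ the *cut* at $x$.

**Lemma 1** *For all $x,x',u$, the following hold.*

*(i) $\ell_x(p(x'))\le v(x')$. In particular, $\ell_x(x^*)\le f(x^*)$ for every minimizer $x^*$.*

*(ii) $f(p(x))\le v(x)\le f(x)$, and $p$ is nonexpansive.*

*(iii) If $\ell_x(u)\le v(x)$, then $\langle\nabla f(x),x-u\rangle\ge0$ and $\|p(x)-u\|\le\|x-u\|$.*

PROOF. Part (i) is a rearrangement of the inequality [6, Theorem 2.1.5]

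$$f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac1{2L}\|\nabla f(x')-\nabla f(x)\|^2.$$

Part (ii) follows from the descent lemma and cocoercivity of $\nabla f$. The hypothesis of (iii) says that $\langle\nabla f(x),p(x)-u\rangle\ge0$. Both conclusions then follow from $x-u=(p(x)-u)+\nabla f(x)/L$. ■

## 3 The clipped inertial level method

**Assumption 1** The function $f$ is convex on a Euclidean space and has an $L$-Lipschitz gradient, with $L$ known.

### 3.1 Description of the method

The method uses two kinds of steps. The first kind is the sequence of *silver steps* [2],

$$x^i=x^{i-1}-\frac{h_i}{L}\nabla f(x^{i-1}),\qquad h_i=1+\sigma^{\nu(i)-1},\qquad i\ge1,$$

where $2^{\nu(i)}$ is the largest power of two dividing $i$.

The second kind is the *pursuit step* toward a point $w$. With $g=\nabla f(x)\ne0$, it is

$$x^+=x-\alpha\mathbf d,\qquad \mathbf d=g+\delta\|g\|\frac{x-w}{\|x-w\|},\qquad \alpha=\frac{\delta\|x-w\|}{4\|g\|}. \tag{4}$$

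If $x=w$, we set $x^+=x$. The direction in (4) is that of (2) with the clip active and with $x-w$ in place of $g_k-\mathbb T\mathbf d_{k-1}$. Both kinds of steps are $\delta$-clipped.

For a level $\tau\in\mathbb R$, let

$$Q_\tau=\{u:\ \ell_x(u)\le\tau\text{ for every iterate }x\text{ visited so far}\}.$$

This polyhedron shrinks as the method runs.

**Definition 2** A call $\mathrm{Test}(R,\epsilon,\tau)$ starts at the current iterate $\bar x$. It ends at the first iterate $x$, possibly $\bar x$ itself, at which one of the following holds:

- *hit:* $v(x)\le\tau+\epsilon$;
- *clear:* $Q_\tau\cap B(\bar x,R)=\emptyset$.

If both hold, the outcome is a hit. The *size* of the call is $\sqrt{LR^2/\epsilon}$. An implementation is *confined* if each step it takes leads to a point $x^+$ with

$$\|x^+-u\|\le\|\bar x-u\|\quad\text{for every }u\text{ that lies in }Q_\tau\text{ before the step}. \tag{5}$$

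Let $T(n)$ be the least number of steps within which some confined $\delta$-clipped implementation ends every call of size at most $n$, whatever the earlier iterates were.

A confined test stays in $B(\bar x,2R)$, because it takes a step only while $Q_\tau$ meets $B(\bar x,R)$. A test also ends at any iterate with zero gradient, because the cut there is constant.

Algorithm 1 builds a test from smaller tests. Its stopping conditions are checked at every iterate, including the iterates of nested calls.

**Algorithm 1** $\mathrm{Test}(R,\epsilon,\tau)$ with an integer parameter $K\ge1$

Set $r=RK^{-3/2}$ and $J=\lceil4\delta^{-2}\ln(9K^3)\rceil$.

[Step 1] Call $\mathrm{Test}(R,4\epsilon,\tau)$, and let the *anchor* $a$ be its last iterate.

**repeat** the following round:

> [Step 2] Let $z$ be the projection of $\bar x$ onto $Q_\tau$. Set
> $$w=\Big(1-\frac1K\Big)p(a)+\frac1Kz,\qquad \tau'=v(a)-\frac\epsilon K.$$
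>
> [Step 3] Take $J$ pursuit steps toward $w$.
>
> [Step 4] Call $\mathrm{Test}(\sqrt2\,r,\ \epsilon/(2K),\ \tau')$.
>
> If an iterate $x$ with $v(x)\le v(a)-\epsilon/(2K)$ appears in Step 3 or 4, the round ends at once and $x$ becomes the anchor. Such a round is *serious*. Any other completed round is *null*.

**Remark 2** *The projection in Step 2 comes from level methods [9,10]. The point $w$ is an extrapolation of Nesterov's type, and the scaling $r=RK^{-3/2}$ is that of ball-oracle acceleration [11]. Those methods jump directly to $w$, which a clipped method cannot do. The new ingredients are the step (4), which imitates Halpern's anchoring [12] inside the clip, and a recursion that spreads its logarithmic cost over many useful steps.*

### 3.2 Convergence analysis

We first show that pursuit approaches every point near $w$ that the cuts have not excluded. The rate does not depend on $L$.

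**Lemma 3** *Let $\beta=\delta^2/4$. If $\ell_x(u)\le v(x)$, then the step (4) satisfies*

$$\|x^+-u\|^2\le(1-\beta)\|x-u\|^2+\beta\|w-u\|^2. \tag{6}$$

PROOF. The case $x=w$ is trivial. Otherwise $x^+-x=-\alpha g-\beta(x-w)$. Since $\|\mathbf d\|\le2\|g\|$, we have $\|x^+-x\|^2\le\beta\|x-w\|^2$. Lemma 1(iii) gives $\langle g,x-u\rangle\ge0$, and therefore

$$\|x^+-u\|^2\le\|x-u\|^2-2\beta\langle x-w,x-u\rangle+\beta\|x-w\|^2.$$

The right-hand side equals that of (6). ■

Next we need the silver estimate at an arbitrary comparison point. This is a form of the composability inequality of Grimmer, Shu and Wang [13]. We include a short proof.

**Lemma 4** *Let $x^0,x^1,\dots$ be generated by silver steps, and let $u$ and $\tau$ be arbitrary.*

*(i) If $N=2^j-1\ge1$ and $\ell_{x^i}(u)\le\tau$ for all $i<N$, then*

$$v(x^N)-\tau\le\frac{L\|x^0-u\|^2}{2(\sigma^j-1)}.$$

*(ii) If $\ell_{x^i}(u)\le\tau\le v(x^i)$ for all $i<k$, then $\|x^k-u\|\le\|x^0-u\|$.*

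PROOF. Rescale so that $L=1$. A step $x^+=x-h\nabla f(x)$ satisfies

$$2h\big(\ell_x(u)-v(x)\big)=\|x^+-u\|^2-\|x-u\|^2-h(h-2)\|\nabla f(x)\|^2. \tag{7}$$

Let $N=2^j-1$ and $M=\sigma^j$. We claim that $\sum_{i=1}^Nh_i=M-1$ and that, for all $u$,

$$2\sum_{i=1}^Nh_i\big(\ell_{x^{i-1}}(u)-v(x^N)\big)\ge\|x^N-u\|^2-\|x^0-u\|^2+(M^2-1)\|\nabla f(x^N)\|^2. \tag{8}$$

The claim is trivial for $j=0$. Assume it for $j$, and put $m=M/\sigma$. The first $2N+1$ steps consist of a block of $N$ steps from $x^0$ to a point $a$, a step of size $1+m$ from $a$ to $b$, and a block with the same $N$ step sizes from $b$ to $c$. Their sizes add up to $2M+m-1=\sigma M-1$.

Write $A=\nabla f(a)$, $C=\nabla f(c)$, $D=b-c$ and $\phi=v(a)-v(c)$. Apply (8) to the second block at $u=p(a)=b+mA$ and at $u=p(c)=c-C$, and bound the cuts by Lemma 1(i). This gives

$$\begin{aligned}2(M-1)\phi&\ge\|D\|^2+2m\langle D,A\rangle+(M^2-1)\|C\|^2,\\ 0&\ge-\|D\|^2-2\langle D,C\rangle+(M^2-1)\|C\|^2.\end{aligned}$$

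Let $W=p(a)-p(c)=D+mA+C$. Lemma 1(i) also gives $\langle C,W\rangle\le\phi\le\langle A,W\rangle$, so $(1-m)\phi\ge\langle C-mA,W\rangle$. Adding this to the average of the two displayed inequalities yields

$$(M-m)\phi\ge M^2\|C\|^2-m^2\|A\|^2. \tag{9}$$

Now let $u$ be arbitrary. Adding (8) for the two blocks and (7) for the middle step, we obtain

$$\begin{aligned}2\sum_{i=1}^{2N+1}h_i\big(\ell_{x^{i-1}}(u)-v(c)\big)\ge{}&\|c-u\|^2-\|x^0-u\|^2\\&+2(M+m)\phi+(M^2-m^2)\|A\|^2+(M^2-1)\|C\|^2.\end{aligned}$$

We have $M+m=\sigma(M-m)$, $M^2-m^2=2\sigma m^2$ and $1+2\sigma=\sigma^2$. By (9), the last line is therefore at least $(\sigma^2M^2-1)\|C\|^2$. This proves the claim, and (i) follows.

For (ii), first let $k=2^j=N+1$. The left-hand side of (8) is nonpositive, and so is that of (7) at $x=x^N$. Hence

$$\|x^k-u\|^2\le\|x^N-u\|^2+(m^2-1)\|\nabla f(x^N)\|^2\le\|x^0-u\|^2.$$

The general case follows by induction, because $h_{2^j+i}=h_i$ for $1\le i<2^j$. ■

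For $n\ge1$, a *silver run of size $n$* consists of $2^j-1$ silver steps, where $j$ is the least integer with $\sigma^j\ge1+n^2/2$. It has at most $3n^{2/q}$ steps. By Lemma 4(i), any test of size at most $n$ ends during such a run. By Lemma 4(ii), this implementation is confined. Thus

$$T(n)\le3n^{2/q}\qquad(n\ge1). \tag{10}$$

**Lemma 5** *For every integer $K\ge1$, with $J$ as in Algorithm 1,*

$$T(n)\le T(n/2)+7K\big(J+T(2n/K)\big). \tag{11}$$

PROOF. Run Algorithm 1 on a call of size at most $n$. The calls in Steps 1 and 4 have sizes at most $n/2$ and $2n/K$, and we use optimal confined implementations for them. It suffices to show that Algorithm 1 is confined and starts at most $7K$ rounds.

At the start of each round we have $\epsilon<v(a)-\tau\le4\epsilon$, and hence

$$\tau\le\Big(1-\frac1K\Big)v(a)+\frac\tau K\le\tau'. \tag{12}$$

A round starts either at the anchor or at the last iterate of a null round. Consequently, every point $x$ from which a pursuit step is taken satisfies $v(x)>v(a)-\epsilon/(2K)>\tau'$. So (6) applies to that step for every $u\in Q_{\tau'}$, and $Q_{\tau'}\supseteq Q_\tau$.

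*Confinement.* Fix a step and a point $u$ that lies in $Q_\tau$ before that step. Then $u$ lies in $Q_\tau$ at all earlier times. Put $U=B(u,\|\bar x-u\|)$. We show inductively that all iterates of the call, up to and including the one produced by this step, lie in $U$.

The iterates of Step 1 lie in $U$ by (5). In each round, $p(a)\in U$ by Lemma 1(iii). Also $z\in U$, because the projection is nonexpansive and fixes $u$. Hence $w\in U$, and (6) keeps the pursuit steps in $U$. Finally, the call in Step 4 starts in $U$ and is confined with respect to $Q_{\tau'}\ni u$, so it stays in $U$. This proves (5).

Choosing $u\in Q_\tau\cap B(\bar x,R)$ also shows that each round starts within distance $2R$ of its point $w$.

*Serious rounds.* Each serious round lowers $v(a)$ by at least $\epsilon/(2K)$. The test therefore ends after at most $6K$ of them.

*Null rounds.* Consider the polyhedra at the end of a null round, and let $x'$ be the iterate after Step 3. Suppose that $u'\in Q_{\tau'}\cap B(w,r)$. The round started within distance $3R$ of $u'$, so $J$ applications of (6) give

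$$\|x'-u'\|^2\le9R^2e^{-\beta J}+r^2\le2r^2.$$

This is impossible, because Step 4 ended with a clear. Hence $Q_{\tau'}\cap B(w,r)=\emptyset$.

Now let $u\in Q_\tau$ and put $u'=(1-1/K)p(a)+u/K$. By Lemma 1(i) and (12), $u'\in Q_{\tau'}$. Therefore

$$\|u-z\|=K\|u'-w\|>Kr=R/\sqrt K.$$

Since $z$ is the projection of $\bar x$ onto a convex set containing $u$,

$$\|u-\bar x\|^2\ge\|z-\bar x\|^2+\|u-z\|^2>\|z-\bar x\|^2+R^2/K.$$

Thus the nondecreasing quantity $\operatorname{dist}(\bar x,Q_\tau)^2$ grows by more than $R^2/K$ in each null round. The test ends after at most $K$ of them. ■

**Lemma 6** *For all $n\ge1$, $\ T(n)\le60\,\delta^{q-2}\,n\,\Lambda(\delta^qn)$.*

PROOF. For $n\le\delta^{-q}$, this follows from (10). For $t\ge1$, put $S(t)=\delta^2T(\delta^{-q}t)$, so that $S(1)\le3$.

Let $1\le s<t$ be powers of two with $s\ge\log_2t$. Apply (11) at the sizes $\delta^{-q}t'$, for $t'=2s,4s,\dots,t$, with $K=2t'/s$. These values of $K$ sum to at most $4t/s$. Moreover, in each application

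$$\delta^2J\le1+4\ln(72t^3)\le27s.$$

Summing gives $S(t)\le S(s)+28(t/s)\big(27s+S(s)\big)$, and hence

$$\frac{S(t)}t+27\le29\Big(\frac{S(s)}s+27\Big). \tag{13}$$

Let $t_0=1$ and $t_i=2^{t_{i-1}}$, so that $\log^*t=i$ on $(t_{i-1},t_i]$. Induction on $i$, using (13) with $s=t_{i-1}$, gives $S(t)\le30\,t\Lambda(t)$ for every power of two $t$. Rounding a general $t\ge1$ up to a power of two does not change $\log^*t$. Thus $S(t)\le60\,t\Lambda(t)$. ■

We can now prove the main result. The optimal value need not be known.

**Theorem 7** *Let Assumption 1 hold, and let $f$ have a minimizer $x^*$ with $\|x^0-x^*\|\le R$, where $R$ is known. Suppose that $n=\sqrt{LR^2/\epsilon}\ge1$. Then there is a $\delta$-clipped method whose last iterate satisfies $f(x^N)-f(x^*)\le\epsilon$, with*

$$N\le C\,\delta^{q-2}\,n\,\Lambda(\delta^qn)$$

*for an absolute constant $C$. All its iterates lie in $B(x^*,6R)$.*

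PROOF. Write $f^*=f(x^*)$ and $t=\delta^qn$. We stop if a gradient vanishes. By Lemma 1, $\ell_x(x^*)\le f^*\le v(x)$ for all $x$. Hence Lemmas 3 and 4 always apply with $u=x^*$ and $\tau=f^*$.

It suffices to reach a point with $v(x)\le f^*+\epsilon$. One more gradient step then leads to $p(x)$, which has the required accuracy and is no farther from $x^*$.

If $t\le1$, a silver run of size $n$ suffices. If $t>1$, begin with a silver run of size $\delta^{-q}$. It takes at most $3\delta^{-2}$ steps and stays in $B(x^*,R)$. By Lemma 4(i), it provides an interval $[\underline f,\underline f+W]$ that contains $f^*$ and has length $W=t^2\epsilon$.

While $W>\epsilon/2$, repeat the following pass, which starts and ends in $B(x^*,2R)$.

1. Call $\mathrm{Test}(2R,\ W/3,\ \underline f+W/3)$. A hit shows that $f^*\le\underline f+2W/3$. A clear shows that $x^*\notin Q_{\underline f+W/3}$, so $f^*>\underline f+W/3$. In either case the interval shrinks by the factor $2/3$. By confinement, the call stays in $B(x^*,6R)$.
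2. Take $\lceil4\delta^{-2}\ln12\rceil$ pursuit steps toward $x^0$. By (6), they stay in $B(x^*,6R)$. The final squared distance to $x^*$ is at most $36R^2/12+R^2=4R^2$.

Once $W\le\epsilon/2$, call $\mathrm{Test}(2R,\ \epsilon/2,\ \underline f+W)$. Since $x^*\in Q_{\underline f+W}$, this call ends with a hit, and then $v(x)\le f^*+\epsilon$.

The sizes of the tests in the passes increase geometrically and are at most $\sqrt{24}\,n$. The last test has size $\sqrt8\,n$. By Lemma 6, all tests together take $O(\delta^{q-2}n\Lambda(t))$ steps. There are $O(1+\log t)$ passes, so the remaining steps number $O(\delta^{-2}t)=O(\delta^{q-2}n)$. ■

**Remark 8** *(i) In high dimension, every deterministic first-order method needs $\Omega(n)$ evaluations [7]. For fixed $\delta$, Theorem 7 is therefore optimal up to the factor $\Lambda(n)$.*

*(ii) With a budget of $N$ steps and $\delta=N^{-\gamma}$, where $0\le\gamma<1/2$, the error is at most $LR^2N^{-2+2\gamma(2-q)+o(1)}$. The exponent $2-2\gamma(2-q)$ exceeds $q$ throughout this range.*

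*(iii) If $f$ is $\mu$-strongly convex, the choice $\epsilon=\mu R^2/8$ halves the bound $R$ on the distance to $x^*$. Each halving takes $O(\delta^{q-2}\sqrt\kappa\,\Lambda(\kappa))$ steps, where $\kappa=L/\mu$.*

The standard Huber example [14] shows that long steps cannot be avoided.

**Proposition 9** *Suppose that a $\delta$-clipped method uses step sizes $\alpha_k\le\bar h/L$. For each $N$, there is a function on $\mathbb R$ satisfying Assumption 1, with $|x^0-x^*|=R$, such that*

$$f(x^N)-f(x^*)\ge\frac{LR^2}{8\bar hN+2}.$$

PROOF. Translate so that $x^0=R$. Put $H=2\bar hN$ and $g=LR/(2H+1)$. Let $f(x)=Lx^2/2$ for $|x|\le g/L$, and $f(x)=g|x|-g^2/(2L)$ otherwise. Each step has length at most $2\bar hg/L$, so $x^N\ge R-Hg/L=(H+1)g/L$. Hence $f(x^N)\ge(2H+1)g^2/(2L)=LR^2/(4H+2)$. ■

In particular, on a fixed function, rule (2) with the step size $\alpha\le1/(2L)$ of [1] has worst-case error at least $LR^2/(4N+2)$.

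## 4 Application to nonsmooth manifold optimization

In this section $\mathbb M$ is compact. Until Corollary 12, the constants in $O(\cdot)$ depend only on $\mathbb M$ and $\mathbf{Re}$.

**Assumption 2** The function $f$ is differentiable near the convex hull of $\mathbb M$. For known constants $0<\mu\le L$, the following hold on that hull: $\|\nabla f\|\le\mu$, $\nabla f$ is $L$-Lipschitz, and $f+\frac\mu2\|\cdot\|^2$ is convex.

Put $\kappa=L/\mu$. We convexify by a proximal term as in [15], and we work in tangent spaces as in [16]. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. For $c\in\mathbb M$ and $s\in\mathcal T_c\mathbb M$, set

$$\Phi_c(s)=\mathbf{Re}_c\big(\chi(\|s\|^2)s\big).$$

By compactness, the first two derivatives of $\Phi_c$ are bounded by a constant $b\ge1$ that does not depend on $c$. Define

$$\hat\mu=(b+b^2)\mu,\qquad\hat L=3\kappa\hat\mu,\qquad F_c(s)=f(\Phi_c(s))+\hat\mu\|s\|^2.$$

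The gradient of $f\circ\Phi_c$ is $(b\mu+b^2L)$-Lipschitz. Assumption 2 and Taylor's formula for $\Phi_c$ give

$$f(\Phi_c(s'))\ge f(\Phi_c(s))+\langle\nabla(f\circ\Phi_c)(s),s'-s\rangle-\tfrac{\hat\mu}2\|s'-s\|^2.$$

Hence $F_c$ is $\hat\mu$-strongly convex on $\mathcal T_c\mathbb M$ and has an $\hat L$-Lipschitz gradient. The next lemma shows that half of the clip absorbs both the curvature and the proximal term.

**Lemma 10** *There is $c_0\in(0,1)$, depending only on $\mathbb M$ and $\mathbf{Re}$, with the following property. Let $0<\epsilon\le\mu$ and $\|s\|,\|s^+\|\le c_0\delta\epsilon/\mu$. Put $x=\Phi_c(s)$, and suppose that $\|\mathbf{grad}f(x)\|>\epsilon$. Then $\|\nabla F_c(s)\|>\epsilon/2$. Moreover, if the step from $s$ to $s^+$ is $(\delta/2)$-clipped for $F_c$, then the step from $x$ to $\Phi_c(s^+)$ is $\delta$-clipped for $f$.*

PROOF. Write $\omega=c_0\delta$, $g=\mathbf{grad}f(x)$ and $P=D\Phi_c(s):\mathcal T_c\mathbb M\to\mathcal T_x\mathbb M$. The map $D\Phi_c(0)$ is the identity and $\|s\|\le\omega$, so all singular values of $P$ are $1+O(\omega)$. The two tangent spaces have equal dimension, so $PP^*=I+O(\omega)$.

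We have $\nabla F_c(s)=P^*g+2\hat\mu s$ and $\hat\mu\|s\|=O(\omega)\|g\|$. Therefore

$$\|\nabla F_c(s)\|=(1+O(\omega))\|g\|,\qquad\|P\nabla F_c(s)-g\|=O(\omega)\|g\|. \tag{14}$$

The first assertion follows for small $c_0$.

By the inverse function theorem and compactness, $(x,\xi)\mapsto(x,\mathbf{Re}_x(\xi))$ is a diffeomorphism from a neighborhood of the zero section onto a neighborhood of the diagonal. For small $c_0$, we can thus write $\Phi_c(s^+)=\mathbf{Re}_x(\xi)$, where

$$\xi=P(s^+-s)+O(\|s^+-s\|^2).$$

Let $s^+=s-\alpha e$ with $\|e-\nabla F_c(s)\|\le\frac\delta2\|\nabla F_c(s)\|$. The case $\alpha=0$ is trivial. Otherwise, put $\mathbf d=-\xi/\alpha$. Since $\|s^+-s\|\le2\omega$, we have $\mathbf d=Pe+O(\omega)\|e\|$. Then (14) gives

$$\|\mathbf d-g\|\le\big(\delta/2+O(\omega)\big)\|g\|,$$

which is at most $\delta\|g\|$ for small $c_0$. ■

**Theorem 11** *Let Assumption 2 hold, let $0<\epsilon\le\mu$, and put $\Delta=f(x^0)-\min_{\mathbb M}f$. There is a $\delta$-clipped method on $\mathbb M$ that reaches a point with $\|\mathbf{grad}f(x)\|\le\epsilon$ in*

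$$O\Big(\delta^{q-2}\sqrt\kappa\,\Lambda(\kappa)\Big(\frac{\mu\Delta}{\delta^2\epsilon^2}+\log(2\kappa)\Big)\Big)$$

*steps.*

PROOF. The method stops as soon as $\|\mathbf{grad}f\|\le\epsilon$. Set

$$R=\frac{c_0\delta\epsilon}{16\mu},\qquad\eta=\frac{\hat\mu R^2}{16}.$$

The method works in stages. A stage starts at the current iterate $c$ and discards all old cuts. It then runs $\mathrm{Test}(R,\ \eta,\ f(c)-2\eta)$ on $F_c$, from $s=0$, with clip $\delta/2$. Below, $p$, $v$ and the cuts refer to $F_c$ and $\hat L$.

The iterates on $\mathbb M$ are the points $\Phi_c(s)$, and evaluating $f$ and $\mathbf{grad}f$ there gives $F_c(s)$ and $\nabla F_c(s)$. By Lemma 10, the steps on $\mathbb M$ are $\delta$-clipped as long as $s$ stays in $B(0,16R)$. The test has size $\sqrt{48\kappa}$ and stays in $B(0,2R)$.

Unless the test hits at $s=0$, we have $\|\nabla F_c(0)\|^2<2\hat L\eta$, and so $\|p(0)\|<R/2$. Since $p$ is nonexpansive, it follows in that case that

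$$\|p(u)\|\le\|u\|+R/2\quad\text{for all }u. \tag{15}$$

*Suppose that the test hits at $s$.* Step to $p(s)$ and start a new stage at $\Phi_c(p(s))$. If the hit occurs at the initial point, this is an exact Riemannian gradient step. Otherwise it is $\delta$-clipped by (15) and Lemma 10. In both cases

$$f(\Phi_c(p(s)))\le F_c(p(s))\le v(s)\le f(c)-\eta.$$

Thus at most $\Delta/\eta=O(\mu\Delta/(\delta\epsilon)^2)$ stages end with a hit.

*Suppose that the test clears.* If $\|u\|\le R/2$, then $p(u)\in B(0,R)$ by (15), so some cut exceeds the level at $p(u)$. Lemma 1 then gives

$$F_c(u)\ge v(u)>F_c(0)-2\eta\qquad(\|u\|\le R/2). \tag{16}$$

We claim that the minimizer $s^*$ of $F_c$ satisfies $\|s^*\|<R/2$. If not, let $u$ be the point of norm $R/2$ on the segment $[0,s^*]$. Then $\langle\nabla F_c(u),u\rangle\le0$, and strong convexity gives $F_c(0)\ge F_c(u)+\hat\mu R^2/8=F_c(u)+2\eta$. This contradicts (16).

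The current point is therefore within $5R/2$ of $s^*$. Apply the halving procedure of Remark 8(iii) to $F_c$, with clip $\delta/2$. By Theorem 7, its iterates stay in $B(s^*,15R)\subset B(0,16R)$. Since $\hat LR=O(\kappa\epsilon)$, we reach $\|\nabla F_c(s)\|\le\epsilon/2$ after $O(\log(2\kappa))$ halvings. By Lemma 10, the method has stopped by then.

Each test and each halving takes $O(\delta^{q-2}\sqrt\kappa\,\Lambda(\kappa))$ steps, which proves the bound. ■

We now return to problem (1). Following [1], we call $(x,y,\lambda)$ an *$\epsilon$-stationary solution* if

$$\Big(\mathbf{Proj}_x\{\nabla\mathcal A(x)+\nabla\mathcal C(x)^\top\lambda\},\ \ \partial\mathcal B(y)+\lambda,\ \ \mathcal C(x)+y\Big)$$

has an element of norm at most $\epsilon$. Here $\mathbf{Proj}_x$ is the orthogonal projection onto $\mathcal T_x\mathbb M$. Minimizing the augmented Lagrangian over $y$, with zero multiplier, gives

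$$f_\rho(x)=\mathcal A(x)+\min_y\Big\{\mathcal B(y)+\frac\rho2\|\mathcal C(x)+y\|^2\Big\}.$$

Let $y(x)$ be the minimizer, which takes one proximal evaluation to compute, and let $\lambda(x)=\rho(\mathcal C(x)+y(x))$.

**Corollary 12** *Let $\mathcal A$ and $\mathcal C$ have Lipschitz derivatives near the convex hull of $\mathbb M$, and let $\mathcal B$ be convex and $G$-Lipschitz. Let $0<\epsilon\le1$ and $\rho=\max\{1,2G/\epsilon\}$. Then a $\delta$-clipped method for $f_\rho$ finds an $\epsilon$-stationary solution $(x,y(x),\lambda(x))$ of (1) in*

$$O\big(\delta^{q-4}\epsilon^{-5/2}\Lambda(1/\epsilon)\big)$$

*steps. The constant depends only on the problem data and the retraction.*

PROOF. Optimality of $y(x)$ gives $0\in\partial\mathcal B(y(x))+\lambda(x)$. Hence $\|\lambda(x)\|\le G$ and $\|\mathcal C(x)+y(x)\|\le\epsilon/2$. Also $\nabla f_\rho(x)=\nabla\mathcal A(x)+\nabla\mathcal C(x)^\top\lambda(x)$. It therefore suffices to reach $\|\mathbf{grad}f_\rho(x)\|\le\epsilon/2$.

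The minimum in $f_\rho$ is the Moreau envelope of $\mathcal B$, evaluated at $-\mathcal C(x)$. This envelope is convex and $G$-Lipschitz, has a $\rho$-Lipschitz gradient, and lies within $G^2/(2\rho)$ of $\mathcal B$. Its composition with $-\mathcal C$ is weakly convex with modulus $G\operatorname{Lip}(\nabla\mathcal C)$. Thus Assumption 2 holds with $L=O(\rho)$ and some $\mu\ge1$ independent of $\rho$, and $\Delta=O(1)$. Now apply Theorem 11. ■

**Remark 13** *(i) Corollary 12 covers SPCA, where $\mathbb M$ is a Stiefel manifold and $\mathcal B$ is a multiple of the $l_1$-norm. It does not use the implicit Lipschitz subgradient property assumed in [1]. That property excludes the $l_1$-norm, since taking $u=v$ in [1, Definition 1] forces every nonempty $\partial\mathcal B(u)$ to be a singleton.*

*(ii) Recent general bounds on compact manifolds are $O(\epsilon^{-3})$ [17,18]. The bound $O(\epsilon^{-2})$ of [19] concerns identity coupling under an additional compatibility condition. The exponent $5/2$ itself is not new: it is the optimal exponent for game stationarity in Euclidean nonconvex–concave problems [20,21]. Corollary 12 shows that it can be attained on a manifold within an arbitrarily tight clip.*

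## 5 Conclusion

The clip of iRG-ADMM rules out acceleration on smooth convex functions when the step sizes are bounded. With adaptive long steps, any positive clip radius permits the optimal exponent $2$, whereas the best exponent we know for radius zero is $1.275$. The same construction accelerates weakly convex and nonsmooth composite problems on compact manifolds.

These are bounds on oracle complexity. The method needs the problem constants and projects onto polyhedra, its numerical constants are large, and we have not tested it experimentally. We also have not determined whether the factor $\Lambda$ can be removed or whether the power $\delta^{q-2}$ is optimal.
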